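# The Price of Local Iterations in Lloyd's Algorithm: A Sharp Threshold for LocalKMeans

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical cost of local iterations in LocalKMeans, the distributed form of Lloyd's algorithm in which machines synchronize once every $L$ steps. For sub-Gaussian mixtures in dimension $d$ with $n$ points per machine, Vardhan, Zhu, Ghosh and Mazumdar (2025) proved an error bound that decays polynomially in the signal-to-noise ratio, provided this ratio exceeds a multiple of $\sqrt{d/n}$. We show that this requirement is necessary, however many machines there are, and we find its exact form.

For two clusters at distance $\Gamma$, with $\nu_1$ and $\nu_2$ points per machine and unit noise level, the critical parameter is $\rho=d\,|1/\nu_1-1/\nu_2|/\Gamma^2$. If $\rho<1$, the worst-case misclustering in a round is $\exp(-(1+o(1))(1-\rho)^2\Gamma^2/8)$ for every $L\ge2$. If $\rho>1$, it is bounded away from zero. The same formula applies pairwise to $K$ clusters. For every $\rho>1$ we also construct three clusters on which LocalKMeans, started at the true centers, misclusters a third of the data at every iteration after the first round. On the same data, centralized Lloyd's algorithm makes no error, and machines that never communicate miscluster an arbitrarily small fraction.

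## 1 Introduction

When data are spread over many machines, communication often costs more than computation. A standard remedy is to let each machine take several steps on its own data between synchronizations. For stochastic gradient descent, the cost of such local steps is described by both upper and lower bounds (Woodworth et al., 2020; Glasgow et al., 2022).

Vardhan et al. (2025) brought this question to clustering. Their algorithm, LocalKMeans, runs $L$ iterations of Lloyd's algorithm on each of $m$ machines and then averages the centers. Their guarantee is weaker than the centralized guarantee of Lu and Zhou (2016) in two main respects. It needs a squared signal-to-noise ratio (SNR) of order $d/n$ instead of $d/(mn)$, and its error decays polynomially instead of exponentially. They interpret the first gap as the price of local steps, and they leave the second as an open problem. Since they prove only upper bounds, either gap could be an artifact of the analysis.

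In this work we settle both questions in their $K$-cluster model. The SNR requirement is real, and we locate it exactly. The polynomial term can be removed, but the exponent that replaces it is in general smaller than the centralized one. A single local step already incurs the full loss in the exponent.

**Notation:** We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. A random vector $w$ is $subG(\sigma^2)$ if $\mathbb Ee^{\langle f,w\rangle}\le e^{\sigma^2\|f\|^2/2}$ for all $f$. We fix $\delta\in(0,1/2)$. Unless stated otherwise, $c,C>0$ are constants that depend only on $\delta$ and on the parameters $\alpha,\lambda$ below. They may change from line to line.

### 1.1 Statistical Model

Machine $i\in[m]$ holds the points

$$x_{i,j}=\theta_{z_{i,j}}+w_{i,j}\in\mathbb R^d,\qquad j\in[n].$$

The labels $z_{i,j}\in[K]$ are fixed. The noise vectors are i.i.d. $subG(\sigma^2)$, and we rescale so that $\sigma=1$. Every machine holds $\nu_k\ge\alpha n$ points of cluster $k$, so the machines are identically distributed. Let $\Gamma_{kh}=\|\theta_k-\theta_h\|$ and $\Gamma=\min_{k\ne h}\Gamma_{kh}$, and assume $\Gamma_{kh}\le\lambda\Gamma$. Our results are stated in terms of

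$$\rho_{kh}=\frac{d}{\Gamma_{kh}^2}\left|\frac1{\nu_k}-\frac1{\nu_h}\right|,\qquad \rho=\max_{k\ne h}\rho_{kh},\qquad J=\min_{k\ne h}\frac{(1-\rho_{kh})_+^2\,\Gamma_{kh}^2}{8},\qquad \kappa=1+\frac d{n\Gamma^2}.$$

**LocalKMeans (Vardhan et al., 2025):** For $t=0,1,2,\dots$:

1. If $L$ divides $t$, every machine adopts the global centers. These are the initial centers $\hat\theta_k^{(0)}$ if $t=0$. Otherwise they are the averages of the local centers, weighted by local cluster size.
2. Every machine assigns each of its points to the nearest center, which gives the labels $\hat z^{(t+1)}_{i,j}$.
3. Every machine replaces each center by the mean of the local points assigned to it.

Ties are broken arbitrarily, and an empty cluster keeps its center.

Let $A_i^{(t)}$ be the fraction of points on machine $i$ with $\hat z_{i,j}^{(t)}\ne z_{i,j}$, and let $A^{(t)}=\frac1m\sum_iA_i^{(t)}$. Round $R\ge1$ consists of the iterations $(R-1)L<t\le RL$. Its error $\bar A_R$ is the maximum of $A^{(t)}$ over these iterations.

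**Baselines:** We use the same two baselines as Vardhan et al. *Centralized Lloyd's* is the case $L=1$. *Lloyd's without aggregation* never synchronizes after $t=0$.

### 1.2 Main Contributions

**Permanent failure above the threshold:** For every $\rho>1$, there are three collinear clusters on which LocalKMeans has $A^{(t)}\ge1/3$ for all $L\ge2$ and all $t>L$, starting from the true centers (Theorem 2.1). Both baselines do well on the same data. The noise is standard Gaussian, except that a small fraction of the points have no noise at all.

**The exact error below the threshold:** For $\rho<1$, the worst-case error is $e^{-(1+o(1))J}$ for every $L\ge2$ (Theorems 3.1 and 3.4, Corollary 3.5). The upper bound removes the polynomial term of Vardhan et al., as well as their condition $n\gtrsim\log m$. The lower bound shows that the exponent cannot be improved.

**Equal cluster sizes:** If all $\nu_k$ are equal, then $\rho=0$, but a price remains. The threshold for $\Gamma^2$ has order $d/n^{3/2}$, again regardless of how large $m$ is (Corollary 3.5).

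**Proof Techniques:** The lower bounds use points whose noise is much smaller than average. For the upper bound, we compare the decrease of the $K$-means objective along a whole local trajectory with the effect of one jump between its endpoints. This reduces any number of local steps to a single step. The comparison rests on a near-orthogonality estimate that holds even when the noise norms do not concentrate.

### 1.3 Related Works

**Clustering with KMeans:** Lu and Zhou (2016) showed that well-initialized Lloyd's algorithm attains the minimax error $\exp(-(1+o(1))\Gamma^2/8)$ when $\Gamma^2\gg1+d/(mn)$. Our treatment of the aggregation step follows their split into an oracle error and a contracting term; see also Gao and Zhang (2022). Jana et al. (2024) give failures of Lloyd's algorithm caused by the initial labels or by heavy tails. Awasthi and Vijayaraghavan (2018) show that, with enough samples, it tolerates an adversary who moves points toward their own centers. The instance in Theorem 2.1 is a perturbation of that kind.

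**Centroids in High Dimensions:** It is classical in supervised classification that distances to a sample of size $\nu$ carry a bias of order $d/\nu$, so that unequal sample sizes can defeat distance-based rules (Hall et al., 2005; Chan and Hall, 2009). Our lower bounds start from this effect. Royer (2017) and Giraud and Verzelen (2019) study a related bias of $K$-means when the clusters have different covariance traces. In our examples all clusters have the same noise law. Lederman et al. (2026) show that a Gaussian point is held in its current cluster by its own contribution to the centroid. Our three-cluster example combines this effect with the sample-size bias.

**Unsupervised Distributed Learning:** Dennis et al. (2021) analyze federated clustering with one round of communication. The closest work is Vardhan et al. (2025, Theorem 3.4). For fixed $\alpha,\lambda$ and $d\le mn$, they assume $\Gamma^2\ge C(1+d/n)$ and obtain a final error of order $(1+d/n)/\Gamma^2+e^{-cn}$. We are not aware of a published lower bound for LocalKMeans.

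**Organization.** Section 2 presents the three-cluster example. Section 3 gives matching lower and upper bounds for $K$ clusters. The proofs are in Appendices A and B.

## 2 LocalKMeans on 3 collinear clusters

Fix $\rho>1$ and $q\in(0,1/2]$ with $(1-q)\rho>1$. Let $a=10/q$, and let $v$ be a unit vector. Given $d$ and $n$, with $n$ a multiple of 5, set

$$\theta_1=a\Gamma v,\quad\theta_2=0,\quad\theta_3=-\Gamma v,\qquad(\nu_1,\nu_2,\nu_3)=\Big(\frac n5,\frac{2n}5,\frac{2n}5\Big),\qquad\Gamma^2=\frac{5d}{2\rho a^2n}.$$

Then $\max_{k\ne h}\rho_{kh}=\rho_{12}=\rho$. The noise is $0$ with probability $q$ and $\mathcal N(0,I_d)$ otherwise. This law is spherically symmetric and $subG(1)$.

**Theorem 2.1 (Permanent failure).** *There is $C=C(\rho,q)$ with the following property. Suppose that $m\ge C$, $n\ge C\log m$ and $d/n\ge C\log(mn)$, and that the initial centers are the true centers. Then, with probability at least $1-1/m$:*

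1. *Centralized Lloyd's has $A^{(t)}=0$ for all $t\ge1$.*
2. *Lloyd's without aggregation has $A^{(t)}\le q$ for all $t\ge1$.*
3. *For every $L\ge2$, LocalKMeans has $A^{(t)}\ge1/3$ for all $t>L$, even after any permutation of the labels.*

**Proof Sketch.** The mean of $\nu_k$ local points contains noise of squared length about $(1-q)d/\nu_k$. For a noiseless point, this is added to the squared distance to center $k$. When $(1-q)\rho>1$, the noiseless points of the small cluster 1 therefore prefer center 2. Noisy points stay where they are, because each is correlated with the centroid that contains it.

The points that move are few, but they are far away, and they drag center 2 more than $\Gamma$ from $\theta_2$. This happens on every machine. Averaging removes the noise that held the noisy points in place, but it keeps the displacement. All of cluster 2 then joins cluster 3, and later rounds never separate them. Appendix A gives the exact trajectory.

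**Remark 2.2 (Empty clusters).** Cluster 2 is empty at the first iteration of each round after the first, and it is nonempty at all other iterations. The merge at time $L+1$ occurs before any rule for empty clusters is used. Deleting the empty center instead would leave two centers, and hence an error of at least $1/5$ forever. We do not analyze re-seeding.

### 2.1 Comparisons to Baselines

Since $q$ can be arbitrarily small, LocalKMeans can be far worse than both baselines. Its error does not interpolate between theirs.

The proof also shows that LocalKMeans makes no error on these centers when every point has Gaussian noise. With $\rho=2$ and $q=0.01$, removing the noise from one percent of the points thus raises the error from zero to at least a third.

For $m=n$ and $d=n^2$, the instance has constant $K,\alpha,\lambda$, identical machines, perfect initialization, and SNR of order $\sqrt{d/n}$. Hence the order of the SNR requirement of Vardhan et al. cannot be lowered.

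## 3 LocalKMeans on K clusters

We now allow arbitrary centers and cluster sizes. The lower bounds hold for every $m$ and every initialization.

**Theorem 3.1 (Lower Bounds).** *Let $\Gamma,n\ge C$. In each case below there is a $subG(1)$ noise law such that the stated bound holds for all $L\ge2$ and all $t\ge1$ not divisible by $L$.*

*(a) If $\rho_{kh}\ge1+\delta$ and $|\nu_k-\nu_h|\ge C\sqrt n$ for some $k\ne h$, then*
$$\mathbb E[A^{(t)}+A^{(t+1)}]\ge c\,|\nu_k-\nu_h|/n.$$

*(b) If $\rho\le1-\delta$ and $n\ge C\kappa^2\Gamma^2$, then*
$$\mathbb E[A^{(t)}+A^{(t+1)}]\ge\kappa^{-1}e^{-(1+\delta)J}.$$

*(c) If $\nu_k=\nu_h$ for some $k\ne h$ and $\kappa\ge C$, then*
$$\mathbb E[A^{(t)}+A^{(t+1)}]\ge c\,\kappa^{-1}e^{-Cn/\kappa^2}.$$
*In this case, starting from the true centers gives $A^{(1)}=0$ and $\mathbb EA^{(2)}\ge c\,e^{-Cn/\kappa^2}$.*

The proof shows that a machine with accurate labels makes errors at its next local step. It uses nothing about the server, so a different aggregation rule cannot avoid the three displayed bounds.

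For the matching upper bound we need the following assumption. The initial centers may depend on the data.

**Assumption 3.2 (Initialization and separation).** For a sufficiently large constant $C_0$,

$$\max_k\|\hat\theta_k^{(0)}-\theta_k\|\le\Big(\frac12-\delta\Big)\Gamma,\qquad\rho\le1-\delta,\qquad\Gamma^2\ge C_0\Big(\log(2\kappa)+\kappa\,\frac{n+d}{mn}\Big).$$

When $\kappa$ is bounded, the last inequality is the centralized condition $\Gamma^2\gtrsim1+d/(mn)$.

**Lemma 3.3 (Local stability).** *Suppose $\rho\le1-\delta$ and $\Gamma\ge C$. For each machine $i$ there are an event $\mathcal H_i$ and a random variable $Y_i\ge0$ with*

$$\mathbb P(\mathcal H_i^c)\le Ce^{-cn/\kappa^2},\qquad\mathbb EY_i\le Ce^{-(1-\delta/4)J},$$

*such that the following holds on $\mathcal H_i$. From any labeling of the machine's points with error $A$, any number of local Lloyd steps gives error at most $C\kappa(A+Y_i)$.*

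**Proof Sketch.** A misclustered point with large noise can stay misclustered, so local steps need not contract the error. We must show that errors do not accumulate.

Each Lloyd step lowers the $K$-means objective by at least the weighted squared displacement of the centers. Large noise vectors are nearly orthogonal, so this displacement is nearly a sum over the points that move. The total along a trajectory is therefore almost as large as the displacement in a direct jump between its endpoints.

It follows that the points that have moved, after any number of steps, had almost no margin on average at the first step. A Chernoff bound shows that few points have so small a margin.

**Theorem 3.4 (Final Error).** *Under Assumption 3.2, for every $subG(1)$ noise law, every $L\ge1$ and every round $R\ge1$,*

$$\mathbb E\bar A_R\le e^{-(1-\delta)J}+Ce^{-cn/\kappa^2}+\gamma^R,\qquad\text{where }\ \gamma=C\kappa\Big(\frac{n+d}{mn\Gamma^2}+e^{-c\Gamma^2}\Big)\le\frac12 .$$

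The proof treats the local steps of each machine separately. It also covers sizes $\nu_{k,i}\ge\alpha n$ that vary with $i$, if $\rho_{kh}$ is maximized over machines.

Let $\mathcal A_R$ be the supremum of $\mathbb E\bar A_R$ over all $subG(1)$ noise laws.

**Corollary 3.5 (Sharp threshold).** *Fix $\alpha,\lambda,\delta$. Let $L\ge2$ be arbitrary, and let the initial centers be as in Assumption 3.2. In (a) and (b), suppose that $m\to\infty$, $\Gamma\to\infty$, $\Gamma^2=o(n)$ and $d=O(n\Gamma^2)$.*

*(a) If $\rho\ge1+\delta$, then $\inf_R\mathcal A_R$ stays bounded away from zero.*

*(b) If $\rho\le1-\delta$, then $\mathcal A_R=e^{-(1+o(1))J}$ for all $R\ge\Gamma^2$. If also $\Gamma^2=O(\log n)$, the same rate holds for the worst-case expected error $\mathbb EA^{(RL)}$ at the end of the round.*

*(c) Suppose instead that all $\nu_k$ are equal, $m\ge n\to\infty$, $\Gamma^2\ge C\log n$, and the initial centers are the true ones. Then $\sup_R\mathcal A_R\to0$ if and only if $d=o(n^{3/2}\Gamma^2)$.*

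### 3.1 Comparisons to Baselines

Consider two clusters with proportions $1/3$ and $2/3$, in the regime of Corollary 3.5(a) and (b). Centralized Lloyd's has error exponent $\Gamma^2/8$. LocalKMeans fails in the worst case below $\Gamma^2=3d/(2n)$. Above this value its worst-case exponent is

$$\frac{1}{8\Gamma^2}\Big(\Gamma^2-\frac{3d}{2n}\Big)^2 .$$

Neither the threshold nor the exponent improves if we add machines or synchronize at every second step. With fixed unequal proportions, the centralized exponent is recovered only when $\Gamma^2\gg d/n$.

## 4 Conclusion

For sub-Gaussian mixtures, local steps multiply the worst-case error exponent of each pair of clusters by $(1-\rho_{kh})_+^2$. Beyond $\rho=1$, they can permanently destroy a correct clustering.

Our lower bounds use noise whose norm varies between points, which the $K$-cluster model allows. They do not apply to the symmetric Gaussian model that Vardhan et al. also consider. Our upper bound needs a fixed margin $\delta$ in the initialization, and it does not show that the number of rounds falls as $L$ grows. We have treated $\alpha$ and $\lambda$, and hence $K$, as constants. The threshold for growing $K$ remains open.

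## A Proofs for Section 2

In this appendix, constants depend only on $\rho$ and $q$. Put

$$p=1-q,\qquad(\vartheta_1,\vartheta_2,\vartheta_3)=(a,0,-1),\qquad\tau=\frac d{n\Gamma^2}=\frac{2\rho a^2}5>160.$$

Call a point *clean* if its noise is zero, and *noisy* otherwise. The clean points $\mathsf C_k$ and noisy points $\mathsf N_k$ of the three clusters form six *types*. Their nominal masses are $q\nu_k/n$ and $p\nu_k/n$.

### A.1 Distances to Centers

For a nonempty union $S$ of types, let $M$ be its nominal mass and $M_0$ the nominal mass of its noisy types. Let $\mu$ be the mean of the $\vartheta_k$ over $S$, weighted by nominal mass.

For a point $x=\theta_k+w$, define the *cost* of a center $\hat\theta$ as $(\|x-\hat\theta\|^2-\|w\|^2)/\Gamma^2$. Each point chooses a center of least cost.

**Lemma A.1.** *Fix a small $\epsilon>0$. If the constant in Theorem 2.1 is large enough, then with probability at least $1-1/m$ the following hold for every $S$ and every point $x$ of every cluster $k$.*

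*The mean of $S$ over all machines has cost $(\vartheta_k-\mu)^2+O(\epsilon)$.*

*The mean of $S$ on the machine that holds $x$ has cost*

$$(\vartheta_k-\mu)^2+\frac{\tau M_0}{M^2}-\frac{2\tau}M\,\mathbb I\{x\text{ is noisy and }x\in S\}+O(\epsilon).\tag{1}$$

*Proof.* Let $s_{h,i}=\frac1n\sum_{j:z_{i,j}=h}w_{i,j}$ and $s_h=\frac1m\sum_is_{h,i}$. We claim that, with the stated probability, the fraction of each type on each machine is within $\epsilon$ of its nominal mass, and every noisy point satisfies, for all $h$,

$$|\langle w_{i,j},v\rangle|\le\epsilon\Gamma,\qquad\big|\langle w_{i,j},s_{h,i}\rangle-\tau\Gamma^2\,\mathbb I\{z_{i,j}=h\}\big|\le\epsilon\Gamma^2,\qquad|\langle w_{i,j},s_h\rangle|\le\epsilon\Gamma^2 .$$

By Hoeffding's inequality, the claim on fractions fails with probability at most $12me^{-2\epsilon^2n}$. The first inequality is a Gaussian tail bound.

For a noisy point, $\|w_{i,j}\|^2/n$ is within $\epsilon\Gamma^2/2$ of $\tau\Gamma^2$, except with probability $2e^{-c\epsilon^2d}$. This handles the point's own contribution to $s_{h,i}$. Its own contribution to $\langle w_{i,j},s_h\rangle$ is at most $2\tau\Gamma^2/m\le\epsilon\Gamma^2/2$. Given such a $w_{i,j}$, the contribution of the other points to either inner product is $subG(2\tau\Gamma^2)$. It exceeds $\epsilon\Gamma^2/2$ in absolute value with probability at most $2e^{-c\epsilon^2\Gamma^2}$. A union bound over $O(mn)$ events proves the claim.

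Now write either mean of $S$ as $\mu'\Gamma v+\bar w$, where $\bar w$ is the average noise and $\mu'=\mu+O(\epsilon)$. Its cost is

$$(\vartheta_k-\mu)^2+\big(\|\bar w\|^2-2\langle w,\bar w\rangle\big)/\Gamma^2+O(\epsilon).$$

For the local mean, $\bar w$ is the sum of the $s_{h,i}$ with $\mathsf N_h\subseteq S$, divided by $M+O(\epsilon)$. Hence $\langle w,\bar w\rangle/\Gamma^2$ equals $\tau/M+O(\epsilon)$ for noisy members of $S$, and $O(\epsilon)$ for the other points on the machine. Averaging over the members gives $\|\bar w\|^2/\Gamma^2=\tau M_0/M^2+O(\epsilon)$.

For the global mean, the same argument with $s_h$ shows that both quantities are $O(\epsilon)$. ∎

### A.2 Proof of Theorem 2.1

We describe a center by its *position* $\mu$ and its *offset*. The offset is $\tau M_0/M^2$ for a local mean and $0$ for a global mean. We make finitely many comparisons of costs, and all are strict. We may therefore choose $\epsilon$ small and ignore the $O(\epsilon)$ terms.

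Let $B=5p\tau/2=p\rho a^2$, so that $B>a^2$. We show that at every iteration all machines are in the same one of five states:

| State | Label 1 | Label 2 | Label 3 |
|---|---|---|---|
| $P_0$ | $\mathsf N_1,\mathsf C_1$ | $\mathsf N_2,\mathsf C_2$ | $\mathsf N_3,\mathsf C_3$ |
| $P_1$ | $\mathsf N_1$ | $\mathsf N_2,\mathsf C_1,\mathsf C_2$ | $\mathsf N_3,\mathsf C_3$ |
| $P_2$ | $\mathsf N_1$ | $\mathsf N_2,\mathsf C_1,\mathsf C_2,\mathsf C_3$ | $\mathsf N_3$ |
| $P_3$ | $\mathsf N_1,\mathsf C_1$ | empty | $\mathsf N_2,\mathsf N_3,\mathsf C_2,\mathsf C_3$ |
| $P_4$ | $\mathsf N_1$ | $\mathsf C_1,\mathsf C_2,\mathsf C_3$ | $\mathsf N_2,\mathsf N_3$ |

Their local centers, written as (position, offset), are:

| State | Center 1 | Center 2 | Center 3 |
|---|---|---|---|
| $P_0$ | $(a,2B)$ | $(0,B)$ | $(-1,B)$ |
| $P_1$ | $(a,2B/p^2)$ | $\big(\frac{10}{2+q},\frac{4B}{(2+q)^2}\big)$ | $(-1,B)$ |
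| $P_2$ | $(a,2B/p^2)$ | $\big(\frac{10-2q}{2+3q},\frac{4B}{(2+3q)^2}\big)$ | $(-1,B/p^2)$ |
| $P_3$ | $(a,2B)$ | $(\mu,0)$ | $(-\frac12,B/2)$ |
| $P_4$ | $(a,2B/p^2)$ | $(\frac{a-2}5,0)$ | $(-\frac12,B/(2p^2))$ |

In $P_3$, center 2 is the global mean retained from the preceding state, which will be $P_1$, $P_2$ or $P_4$. Since $a\ge20$, the position of center 2 lies in $[2,5]$ in states $P_1,P_2$, and in $[2,a/4]$ in every state other than $P_0$.

**When $L$ does not divide $t$.** By (1), a noisy point has cost at most $25-\tau<0$ at its current center, and nonnegative cost at the others. So noisy points keep their labels.

A clean point has cost at least $2B$ at center 1, and at most $a^2+B<2B$ at center 2. So it chooses between centers 2 and 3.

- In $P_0$, these two centers have equal offsets. Thus $\mathsf C_1,\mathsf C_2$ choose center 2, and $\mathsf C_3$ chooses center 3.
- In $P_1$ and $P_2$, the offset of center 2 is smaller by at least $B(1-4/(2+q)^2)\ge Bq/2>100$. Its squared distance is larger by at most $36$. All clean points choose center 2.
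- In $P_3$ and $P_4$, the offset of center 2 is smaller by more than $a^2/2$. Its squared distance is larger by at most $(a/4+1)^2<a^2/2$. All clean points choose center 2.

Hence local steps act as $P_0\to P_1\to P_2\to P_2$ and $P_3\to P_4\to P_4$.

**When $L$ divides $t$.** Every point now chooses the center whose position is nearest. This also holds at $t=0$, since $|\langle w_{i,j},v\rangle|\le\epsilon\Gamma$.

The true centers give $P_0$, and so do the global means of $P_0$. The global means of $P_1$, $P_2$ or $P_4$ have center 1 at $a$, center 2 in $[2,a/4]$, and center 3 at $-1$ or $-1/2$. Cluster 1 then chooses center 1, while clusters 2 and 3 both choose center 3. The result is $P_3$.

**Completing the proof.** Centralized Lloyd's stays in $P_0$. Lloyd's without aggregation visits only $P_0,P_1,P_2$, whose errors are at most $3q/5+O(\epsilon)\le q$.

For $L\ge2$, the first round ends in $P_1$ or $P_2$, and every later round is $P_3,P_4,\dots,P_4$. In these two states, $\mathsf N_2$ and $\mathsf N_3$ share a label, and so do $\mathsf C_2$ and $\mathsf C_3$. Under any permutation of the labels, at least one type in each pair is wrong. The error is at least $2/5-O(\epsilon)\ge1/3$. ∎

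## B Proofs for Section 3

Translate the data so that $\theta_1=0$, and let $V=\operatorname{span}\{\theta_1,\dots,\theta_K\}$. We assume $\Gamma\ge1$, so that $(d+n)/n\le\kappa\Gamma^2$.

In Sections B.1–B.4 we work on one machine and drop the index $i$. Let $X$ and $W$ be the matrices with columns $x_j$ and $w_j$. Define

$$u_j=\|w_j\|^2,\qquad\bar u=\mathbb Eu_j\le d,\qquad H_{jl}=\langle w_j,w_l\rangle\,\mathbb I\{j\ne l\},\qquad b_k=\Big\|\frac1{\nu_k}\sum_{j:z_j=k}w_j\Big\|^2 .$$

### B.1 Technical Lemmas

We use standard net, decoupling and Bernstein arguments (Vershynin, 2018). We also use the following bound, as in Hsu et al. (2012). If $w$ is $subG(1)$ and $g\sim\mathcal N(0,I_d)$ is independent of $w$, then for $0\le s<1$,

$$\mathbb Ee^{s\|w\|^2/2}=\mathbb Ee^{\sqrt s\langle g,w\rangle}\le\mathbb Ee^{s\|g\|^2/2}=(1-s)^{-d/2}.\tag{2}$$

In particular, $\mathbb P(\|w\|^2>2d+4x)\le e^{-x}$ for $x\ge0$.

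For $I\subseteq[n]$, let $\Pi_I$ be the orthogonal projection onto $V+\operatorname{span}\{w_j:j\in I\}$. Let $\mathcal E$ be the event that $\max_ju_j\le2d+8n$ and

$$\|\Pi_IWf\|\le7\sqrt n\,\|f\|\quad\text{for all }I\subseteq[n]\text{ and all }f\in\mathbb R^n\text{ that vanish on }I.\tag{3}$$

**Lemma B.1.** $\mathbb P(\mathcal E^c)\le2e^{-n}$.

*Proof.* By (2), the bound on $\max_j u_j$ fails with probability at most $ne^{-2n}\le e^{-n}$.

Fix $I$ and condition on $(w_j)_{j\in I}$. Take $1/4$-nets of the unit spheres of $\operatorname{range}\Pi_I$ and of $\mathbb R^{I^c}$. They give at most $9^{n+K}\le81^n$ pairs $(v,f)$. The operator norm in (3) is at most twice the largest $\langle v,Wf\rangle$ over these pairs, and each such variable is $subG(1)$. A union bound, which also ranges over $I$, gives failure probability at most $162^ne^{-49n/8}\le e^{-n}$. ∎

**Lemma B.2 (Near-orthogonality).** *On $\mathcal E$, for all $f,f'\in\mathbb R^n$ and $\beta\in(0,1)$:*

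*(i) $|f^\top Hf'|\le C\sqrt n\,\|f'\|\big(\sum_jf_j^2(u_j+n)\big)^{1/2}$.*

*(ii) $\big|\|Wf\|^2-\sum_jf_j^2u_j\big|\le\beta\sum_jf_j^2u_j+Cn\|f\|^2/\beta$.*

*(iii) $\|Xf\|^2\ge\sum_jf_j^2\big((1-\beta)u_j-Cn/\beta\big)_+$.*

*Proof.* Let $I$ be a uniformly random subset of $[n]$. Let $f_I$ agree with $f$ on $I$ and vanish elsewhere. Then $f^\top Hf'=4\,\mathbb E_I\langle Wf_I,Wf'_{I^c}\rangle$. Since $Wf_I$ lies in the range of $\Pi_I$, (3) gives

$$|f^\top Hf'|\le28\sqrt n\,\|f'\|\sqrt\phi,\qquad\text{where }\ \phi=\mathbb E_I\|Wf_I\|^2=\tfrac12\sum_jf_j^2u_j+\tfrac14f^\top Hf .$$

Taking $f'=f$ yields $\phi\le\frac12\sum_jf_j^2u_j+\frac12\phi+\frac{49}2n\|f\|^2$. Hence $\phi\le\sum_jf_j^2(u_j+49n)$, which proves (i). Part (ii) follows from (i) with $f'=f$ and the AM–GM inequality.

For (iii), let $C'$ be the constant in (ii) plus 49. Let $T=\{j:(1-\beta)u_j>C'n/\beta\}$ and $I=T^c$. The vector $Xf-Wf_T$ lies in the range of $\Pi_I$. By (ii) and (3),

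$$\|Xf\|^2\ge\|Wf_T\|^2-\|\Pi_IWf_T\|^2\ge\sum_{j\in T}f_j^2\big((1-\beta)u_j-C'n/\beta\big).\qquad∎$$

**Lemma B.3.** *For $\zeta\in(0,1]$, we have $\mathbb P\big(|b_k-\bar u/\nu_k|>\zeta\kappa\Gamma^2\big)\le4e^{-cn\zeta^2}$.*

*Proof.* Write $\nu=\nu_k$ and $\nu^2b_k=\sum_ju_j+S$, where $S=\sum_{j\ne l}\langle w_j,w_l\rangle$ and all indices range over cluster $k$. Let $x\in(0,1]$.

By (2) and Jensen's inequality, $\mathbb Ee^{u_j/(4d)}\le\sqrt2$. Bernstein's inequality then gives $\mathbb P(|\sum_j(u_j-\bar u)|>x\nu d)\le2e^{-c\nu x^2}$.

For $S$, let $I$ be a uniformly random subset of the cluster, and let $I^c$ be its complement in the cluster. If $16s^2\nu^2\le1/2$, then Jensen's inequality, independence and (2) give

$$\mathbb Ee^{sS}\le\mathbb Ee^{4s\langle W\mathbf 1_I,W\mathbf 1_{I^c}\rangle}\le\mathbb Ee^{8s^2\nu\|W\mathbf 1_I\|^2}\le(1-16s^2\nu^2)^{-d/2}\le e^{16s^2\nu^2d}.$$

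Taking $s=\pm x/(32\nu)$ gives $\mathbb P(|S|>x\nu(d+n))\le2e^{-x^2n/32}$.

Outside these two events, $|b_k-\bar u/\nu|\le2x\kappa\Gamma^2/\alpha$. Set $x=\alpha\zeta/2$. ∎

### B.2 Error of Centers

For a labeling $y\in[K]^n$, let $\operatorname{err}(y)=|\{j:y_j\ne z_j\}|$. Suppose $\operatorname{err}(y)\le\alpha n/2$. Let $\nu_k(y)$ be the size of its $k$-th cluster, and put $a_k(y)=\mathbf 1_{\{y=k\}}/\nu_k(y)$. The centroid of this cluster is

$$c_k(y)=Xa_k(y)=\mu_k(y)+Wa_k(y),$$

where $\mu_k(y)\in V$ is the corresponding average of true centers. Since $\nu_k(y)\ge\alpha n/2$, we have $\|a_k(y)\|_\infty\le C/n$ and

$$\|a_k(y)-a_k(z)\|_1\le\frac{C\operatorname{err}(y)}n,\quad\|a_k(y)-a_k(z)\|^2\le\frac{C\operatorname{err}(y)}{n^2},\quad\|\mu_k(y)-\theta_k\|\le\frac{C\Gamma\operatorname{err}(y)}n.\tag{4}$$

**Lemma B.4.** *On $\mathcal E$, for every such $y$ and every $x\in V$ with $\|x\|\le2\lambda\Gamma$,*

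$$\Big|\|x-c_k(y)\|^2-\|x-\theta_k\|^2-b_k\Big|\le C\Big(\Gamma+\kappa\Gamma^2\,\frac{\operatorname{err}(y)}n\Big).$$

*Proof.* Let $f=a_k(y)$, $f^*=a_k(z)$ and $\psi=\kappa\Gamma^2\operatorname{err}(y)/n$. Expand

$$\|x-c_k(y)\|^2=\|x-\mu_k(y)\|^2-2\langle x-\mu_k(y),Wf\rangle+\|Wf\|^2 .$$

By (4), the first term is within $C\psi$ of $\|x-\theta_k\|^2$. By (3) with $I=\emptyset$, the second is at most $C\Gamma$ in absolute value. Finally,

$$\|Wf\|^2-b_k=\sum_ju_j\big(f_j^2-(f_j^*)^2\big)+(f-f^*)^\top H(f+f^*).$$

By (4) and Lemma B.2(i), these two terms are at most $C\psi$ and $C\sqrt\psi\le C(1+\psi)$ in absolute value. ∎

### B.3 Proof of Theorem 3.1

**The noise law.** Fix $k\ne h$ with $\nu_k\le\nu_h$, and let $v=(\theta_h-\theta_k)/\Gamma_{kh}$. Take $s\in[0,\Gamma_{kh}]$ and $q\le\mathbb P(|g|\ge s)$, where $g\sim\mathcal N(0,1)$. With probability $1-q$, the noise is a standard Gaussian vector in $V^\perp$. Otherwise it is $\pm sv$, with a uniform sign.

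This law is $subG(1)$. Indeed, if $f_\perp$ is the component of $f$ in $V^\perp$, then

$$\mathbb Ee^{\langle f,w\rangle}\le e^{\|f_\perp\|^2/2}\big(1-q+q\cosh(s\langle f,v\rangle)\big)\le e^{\|f_\perp\|^2/2}\,\mathbb E\cosh(g\langle f,v\rangle)\le e^{\|f\|^2/2}.$$

**A single local step.** Let $x^*=\theta_k+sv$. Let $\ell$ be the fraction of the machine's points that belong to cluster $k$ and equal $x^*$. Then $\mathbb E\ell\ge\alpha q/2$, and

$$\|x^*-\theta_h\|^2-\|x^*-\theta_k\|^2=\Gamma_{kh}^2-2s\Gamma_{kh}.$$

For $\zeta\in(0,\alpha/2]$, let $\mathcal D$ be the event that $\mathcal E$ holds and

$$b_k-b_h>\Gamma_{kh}^2-2s\Gamma_{kh}+2C_1(\Gamma+\zeta\kappa\Gamma^2),\tag{5}$$

where $C_1$ is the constant of Lemma B.4. Suppose that $L\nmid t$, that $\mathcal D$ holds, and that $A_i^{(t)}\le\zeta$. By Lemma B.4, $x^*$ is strictly closer to local center $h$ than to local center $k$. Therefore

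$$A_i^{(t+1)}\ge\ell\,\mathbb I\{\mathcal D,\ A_i^{(t)}\le\zeta\},\qquad\text{and hence}\qquad A_i^{(t)}+A_i^{(t+1)}\ge\zeta\,\ell\,\mathbb I\{\mathcal D\}.\tag{6}$$

Put $B=d(1/\nu_k-1/\nu_h)=\rho_{kh}\Gamma_{kh}^2$. We have $\bar u\ge(1-q)(d-K)$. By Lemmas B.1 and B.3, with probability at least $1-10e^{-cn\zeta^2}$, the event $\mathcal E$ holds and

$$b_k-b_h\ge(1-q)B-1-2\zeta\kappa\Gamma^2.\tag{7}$$

In each part below we bound the expectation of (6) and then average over machines. We write $\epsilon$ for a small constant.

**Part (a).** Let $\omega=(\nu_h-\nu_k)/n$, and take $s=0$, $q=\delta/4$ and $\zeta=\epsilon\omega$.

Since $B\ge(1+\delta)\Gamma_{kh}^2$, we have $(1-q)B-\Gamma_{kh}^2\ge\delta B/4$. Also $B\ge\max\{\omega d/n,\Gamma^2\}$, so $\zeta\kappa\Gamma^2\le2\epsilon B$. Thus (7) implies (5) when $\epsilon$ is small and $\Gamma$ is large.

The condition $n\omega^2\ge C$ then gives $\mathbb P(\mathcal D^c)\le\alpha q/4$. So $\mathbb E[\zeta\ell\,\mathbb I\{\mathcal D\}]\ge\epsilon\omega\alpha q/4$.

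**Part (b).** Let $k,h$ attain the minimum in $J$, and take

$$s=(1+\delta/4)(1-\rho_{kh})\Gamma_{kh}/2,\qquad q=\mathbb P(|g|\ge s),\qquad\zeta=\epsilon/\kappa .$$

Then $s^2/2=(1+\delta/4)^2J$, and $\delta^2\Gamma^2/8\le J\le\Gamma^2/8$. For large $\Gamma$, Gaussian tail bounds give $e^{-(1+3\delta/4)J}\le q\le\delta^2/8$.

We have $\Gamma_{kh}^2-2s\Gamma_{kh}\le B-\delta^2\Gamma_{kh}^2/4$ and $qB\le\delta^2\Gamma_{kh}^2/8$. So (7) again implies (5).

The condition $n\ge C\kappa^2\Gamma^2$ gives $\mathbb P(\mathcal D^c)\le\alpha q/4$. Hence, for large $\Gamma$,

$$\mathbb E[\zeta\ell\,\mathbb I\{\mathcal D\}]\ge\frac{\epsilon\alpha q}{4\kappa}\ge\kappa^{-1}e^{-(1+\delta)J}.$$

**Part (c).** Let $\nu=\nu_k=\nu_h$, and take $s=0$, $q=1/2$ and $\zeta=\alpha/(2\kappa)$. The right side of (5) is at most $C_2\Gamma^2$ for a constant $C_2$.

Let $n_k,n_h$ count the points with Gaussian noise in the two clusters. Given these counts, $(b_k,b_h)$ is distributed as $(n_k\chi_k,n_h\chi_h)/\nu^2$, where $\chi_k,\chi_h$ are independent chi-squared variables with $\dim V^\perp\ge d-K$ degrees of freedom. Since $d\ge\kappa n\Gamma^2/2$ is large, their median is at least $d/2$.

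With probability $1/4$, $\chi_k$ is above the median and $\chi_h$ is below it. If also $n_k\ge n_h$, then

$$b_k-b_h\ge(n_k-n_h)\,\kappa\Gamma^2/(4n).$$

In that case (5) holds as soon as $n_k-n_h\ge T$, where $T=\lceil5C_2n/\kappa\rceil$. For large $\kappa$ and $n$, we have $T\le\nu/4$.

The variable $n_k+\nu-n_h$ is $\operatorname{Bin}(2\nu,1/2)$. For integers $0\le T\le\nu/4$, Matoušek and Vondrák (2008, Proposition 7.3.2) give

$$\mathbb P\big(\operatorname{Bin}(2\nu,1/2)\ge\nu+T\big)\ge\tfrac1{15}e^{-8T^2/\nu}.$$

Thus (5) has probability at least $ce^{-Cn/\kappa^2}$. The events $\mathcal E^c$ and $\{\ell<\alpha/4\}$ have total probability at most $2e^{-n}+e^{-\nu/8}$, which is less than half of this for large $\kappa$ and $n$. Hence $\mathbb E[\ell\,\mathbb I\{\mathcal D\}]\ge ce^{-Cn/\kappa^2}$, and (6) gives the displayed bound in (c).

Finally, all noise is orthogonal to $V$, so the true centers give $A^{(1)}=0$. The first inequality in (6), with $t=1$, gives the bound on $\mathbb EA^{(2)}$. ∎

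### B.4 Error in Labels (Proof of Lemma 3.3)

Set $\eta=\delta^3/48$, so that $\eta\Gamma^2\le\delta J/6$. Let $\mathcal H$ be the event that $\mathcal E$ holds and $|b_k-\bar u/\nu_k|\le\eta\Gamma^2$ for all $k$. By Lemmas B.1 and B.3, $\mathbb P(\mathcal H^c)\le Ce^{-cn/\kappa^2}$.

For every point $j$ and every ordered pair $k\ne h$, define

$$\xi_j(k,h)=2\langle w_j,\theta_h-\theta_k\rangle+2\big(H(a_h(z)-a_k(z))\big)_j,$$

$$G_j(k,h)=\Gamma_{kh}^2+\bar u\Big(\frac1{\nu_h}-\frac1{\nu_k}\Big)+\frac{3u_j}{2\nu_k}-\xi_j(k,h),$$

$$Z=\frac1{\Gamma^2}\sum_j\sum_{k\ne h}\big(6\eta\Gamma^2-G_j(k,h)\big)_+ .$$

The variable $G_j(k,h)$ is an idealized margin against moving point $j$ from $k$ to $h$. It uses only three quarters of the point's attraction $2u_j/\nu_k$ to its own centroid. The remaining quarter will absorb error terms. The variable in Lemma 3.3 is $Y=Z\,\mathbb I\{\mathcal E\}/n$.

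**Lemma B.5.** $\mathbb EY\le Ce^{-(1-\delta/4)J}$.

*Proof.* Fix $j,k,h$. Put $s=(1-\rho_{kh})/4\in[\delta/4,1/4]$ and $\Delta=1/\nu_h-1/\nu_k$.

The second term of $\xi_j$ is $2\langle w_j,w'\rangle$, where $w'$ is independent of $w_j$ and is $subG(1/\nu_k+1/\nu_h)$. Since $s\le1/4$,

$$2s^2\Big(\frac1{\nu_k}+\frac1{\nu_h}\Big)-\frac{3s}{2\nu_k}\le\frac{s\Delta}2 .$$

Consequently,

$$\mathbb E\big[e^{-sG_j}\mid w_j\big]\le\exp\Big(-s\Gamma_{kh}^2+2s\langle w_j,\theta_h-\theta_k\rangle+s\Delta\,(u_j/2-\bar u)\Big).$$

If $u_j\le2d+8n$, then $|u_j/2-\bar u|\le d+4n$. The last term in the exponent is then at most $s\rho_{kh}\Gamma_{kh}^2+1/\alpha$. Hence

$$\mathbb E\big[e^{-sG_j}\,\mathbb I\{u_j\le2d+8n\}\big]\le C\exp\big(-s(1-\rho_{kh})\Gamma_{kh}^2+2s^2\Gamma_{kh}^2\big)\le Ce^{-J}.$$

To finish, use $x_+\le e^{sx}/s$ and $6s\eta\Gamma^2\le\delta J/4$, and sum over $j,k,h$. ∎

The rest of the argument is deterministic on $\mathcal H$. Call a labeling $y$ *close* if $\operatorname{err}(y)\le\epsilon n/\kappa$. The constant $\epsilon$ is chosen small first, and then $\Gamma$ is taken large.

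For labelings $y,y'$, let $M=\{j:y_j\ne y'_j\}$ and $U(M)=\frac1n\sum_{j\in M}u_j$. Define

$$D(y,y')=\sum_{j\in M}\Big(\|x_j-c_{y_j'}(y)\|^2-\|x_j-c_{y_j}(y)\|^2\Big),\qquad Q(y,y')=\sum_k\nu_k(y')\,\|c_k(y')-c_k(y)\|^2 .$$

A Lloyd step from $y$ to $y'$ has $D(y,y')\le0$. Let $F(y)=\sum_j\|x_j-c_{y_j}(y)\|^2$ be the $K$-means objective. If both labelings are close, the usual centroid identity (see, e.g., Har-Peled and Sadri, 2005) gives

$$F(y)+D(y,y')=\sum_j\|x_j-c_{y'_j}(y)\|^2=F(y')+Q(y,y').\tag{8}$$

**Lemma B.6 (Margins).** *On $\mathcal H$, if $y$ is close and $y'$ is arbitrary, then*

$$D(y,y')\ge2\eta\Gamma^2|M|+\tfrac14U(M)-\Gamma^2\big(C\operatorname{err}(y)+Z\big).$$

*Proof.* Let $j\in M$, $k=y_j$ and $h=y'_j$. The $j$-th term of $D$ equals

$$\Big(\|\theta_{z_j}-c_h(y)\|^2-\|\theta_{z_j}-c_k(y)\|^2\Big)+\frac{2u_j}{\nu_k(y)}-\xi_j(k,h)+r_j,$$

where

$$|r_j|\le2\sum_{l\in[K]}\Big(|\langle w_j,\mu_l(y)-\theta_l\rangle|+\big|\big(H(a_l(y)-a_l(z))\big)_j\big|\Big).$$

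By Lemma B.4 and the definition of $\mathcal H$, the first bracket is at least

$$\Gamma_{kh}^2+\bar u\Big(\frac1{\nu_h}-\frac1{\nu_k}\Big)-3\eta\Gamma^2-2\lambda^2\Gamma^2\,\mathbb I\{y_j\ne z_j\}.$$

For small $\epsilon$, we have $2/\nu_k(y)\ge3/(2\nu_k)+3/(8n)$. So the $j$-th term of $D$ is at least

$$G_j(k,h)-3\eta\Gamma^2+\frac{3u_j}{8n}-2\lambda^2\Gamma^2\,\mathbb I\{y_j\ne z_j\}-|r_j| .$$

To bound the remainders, apply (3) with $I=\emptyset$, and Lemma B.2(i), to sign vectors $f$ supported on $M$. With (4), this gives

$$\sum_{j\in M}|r_j|\le C\Gamma\operatorname{err}(y)+C\sqrt{\operatorname{err}(y)\,(U(M)+|M|)}\le\tfrac18\big(U(M)+|M|\big)+C\Gamma\operatorname{err}(y).$$

By the definition of $Z$, $\sum_{j\in M}G_j(y_j,y'_j)\ge6\eta\Gamma^2|M|-\Gamma^2Z$. Summing over $M$ and using $\eta\Gamma^2\ge1/8$ proves the lemma. ∎

**Lemma B.7 (Displacement along a path).** *On $\mathcal E$, let $y^1,\dots,y^t$ be close labelings, and let $M=\{j:y^1_j\ne y^t_j\}$. Then*

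$$Q(y^1,y^t)-\sum_{s<t}Q(y^s,y^{s+1})\le\tfrac14U(M)+\eta\Gamma^2|M| .$$

*Proof.* Let $\beta=\alpha/32$. For close labelings $y,y'$, let $M_k(y,y')$ be the set of points that have label $k$ in exactly one of them. Put

$$f^k=\mathbf 1_{\{y'=k\}}-\frac{\nu_k(y')}{\nu_k(y)}\mathbf 1_{\{y=k\}},\qquad\text{so that}\qquad Q(y,y')=\sum_k\frac{\|Xf^k\|^2}{\nu_k(y')}.$$

On $M_k(y,y')$ we have $|f^k_j|=1+O(\epsilon)$. Elsewhere $|f_j^k|\le C|M_k(y,y')|/n$. Also $\nu_k(y')=(1+O(\epsilon))\nu_k$. We compare both terms in the lemma with

$$T=\sum_k\sum_{j\in M_k(y^1,y^t)}\frac{u_j}{\nu_k}\le\frac2\alpha\,U(M).$$

*The path.* By Lemma B.2(iii),

$$Q(y^s,y^{s+1})\ge\sum_k\sum_{j\in M_k(y^s,y^{s+1})}\frac{1-\beta}{\nu_k}\big((1-\beta)u_j-Cn/\beta\big)_+ .$$

All terms on the right are nonnegative. Each $j\in M_k(y^1,y^t)$ belongs to $M_k(y^s,y^{s+1})$ for at least one $s$. Hence

$$\sum_{s<t}Q(y^s,y^{s+1})\ge(1-2\beta)T-C|M|,$$

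with $C$ independent of $t$.

*The direct jump.* Now take $(y,y')=(y^1,y^t)$. Then $\|f^k\|_1$ and $\|f^k\|^2$ are at most $C|M|$. The vector $Xf^k-Wf^k$ lies in $V$ and has norm at most $C\Gamma|M|$. By (3) and Lemma B.2(ii),

$$\|Xf^k\|^2\le(1+\beta)\sum_j(f^k_j)^2u_j+Cn|M|+C\Gamma^2|M|^2 .$$

The indices outside $M_k(y^1,y^t)$ contribute at most $C|M|^2(d+n)/n\le C\kappa\Gamma^2|M|^2$ to the sum. Since $|M|\le2\epsilon n/\kappa$,

$$Q(y^1,y^t)\le(1+2\beta)T+C(1+\epsilon\Gamma^2)|M| .$$

Subtract the two bounds, and use $4\beta T\le U(M)/4$ and $C(1+\epsilon\Gamma^2)\le\eta\Gamma^2$. ∎

**Completing the proof of Lemma 3.3.** Let $y^1,y^2,\dots$ be successive Lloyd iterates. If $y^t$ is close, then Lemma B.6 and $D(y^t,y^{t+1})\le0$ give

$$\operatorname{err}(y^{t+1})\le C_3\big(\operatorname{err}(y^t)+Z\big)\tag{9}$$

for a constant $C_3\ge1$.

Suppose now that $y^1,\dots,y^t$ are all close. Applying (8) to each step and to the direct jump gives

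$$D(y^1,y^t)\le Q(y^1,y^t)-\sum_{s<t}Q(y^s,y^{s+1}).$$

Bound the left side by Lemma B.6 and the right side by Lemma B.7. The terms $U(M)/4$ cancel, leaving $\eta|M|\le C\operatorname{err}(y^1)+Z$. After enlarging $C_3$,

$$\operatorname{err}(y^t)\le C_3\big(\operatorname{err}(y^1)+Z\big).\tag{10}$$

Let $E_1=\operatorname{err}(y^1)+Z$, and suppose first that $E_1\le\epsilon n/(2C_3^2\kappa)$. Then $y^1$ is close. If $y^1,\dots,y^t$ are close, then (9) and (10) give $\operatorname{err}(y^{t+1})\le2C_3^2E_1$, so $y^{t+1}$ is close as well. By induction, (10) holds for all $t$.

Otherwise, $\operatorname{err}(y^t)\le n\le2C_3^2\kappa E_1/\epsilon$. In both cases $\operatorname{err}(y^t)\le C\kappa E_1$. Dividing by $n$ proves the lemma. ∎

### B.5 Aggregation Steps

We now consider all $N=mn$ points, under Assumption 3.2. Put $\chi=(d+n)/(N\Gamma^2)$, so that $\kappa\chi\le1/C_0$. For a set $T$ of points, let $W_T$ be the sum of their noise vectors. Let $\mathcal G$ be the event that

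$$\|W_T\|^2\le4|T|\big(d+n+|T|\log(e^2N/|T|)\big)\quad\text{for all nonempty }T .$$

Apply (2) to $W_T/\sqrt{|T|}$, and use $\binom Ns\le(eN/s)^s$. This gives $\mathbb P(\mathcal G^c)\le\sum_{s\ge1}e^{-n-s}\le e^{-n}$.

On $\mathcal G$, we have $\|W_T\|^2\le4|T|(d+n+2N)$ for all $T$. Moreover, for all $v\ne0$ and $x>0$,

$$\frac1N\big|\{(i,j):\langle w_{i,j},v\rangle\ge x\}\big|\le\frac{8\chi\Gamma^2\|v\|^2}{x^2}+\exp\Big(2-\frac{x^2}{8\|v\|^2}\Big).\tag{11}$$

To see this, let $T$ be the set on the left, and suppose it is nonempty. Then $x|T|\le\|v\|\|W_T\|$, so

$$x^2|T|/\|v\|^2\le4(d+n)+4|T|\log(e^2N/|T|).$$

One of the two terms on the right is at least half of the left side. The two cases give the two terms of (11).

**Lemma B.8.** *There are a constant $\epsilon_1\in(0,1)$ and a random variable $Y_0\ge0$, with $\mathbb EY_0\le C(e^{-(1-\delta/4)J}+e^{-n})$, such that the following hold on $\mathcal G$.*

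*(i) $A^{(1)}\le C(\chi+e^{-c\Gamma^2})$.*

*(ii) If $t\ge1$ is divisible by $L$ and $A^{(t)}\le\epsilon_1$, then $A^{(t+1)}\le Y_0+C\chi A^{(t)}+Ce^{-\Gamma^2}$.*

*Proof.* Suppose every global center satisfies $\|\hat\theta_l-\theta_l\|\le r\Gamma$, with $r<1/2$. If a point of cluster $k$ with noise $w$ is assigned to $h\ne k$, then

$$2\langle w,\hat\theta_h-\hat\theta_k\rangle\ge\|\theta_k-\hat\theta_h\|^2-\|\theta_k-\hat\theta_k\|^2\ge(1-2r)\Gamma_{kh}^2 .\tag{12}$$

For (i), take $r=1/2-\delta$, and apply (11) to each pair with $v=\hat\theta_h-\hat\theta_k$ and $x=\delta\Gamma^2$.

For (ii), write $A=A^{(t)}$. The aggregated center $\hat\theta_k$ is the mean of all points with current label $k$. Let $\theta_k^*$ be the mean of all points with true label $k$. On $\mathcal G$,

$$\|\theta^*_k-\theta_k\|^2\le C(\chi\Gamma^2+1).$$

Let $T_+$ be the set of points wrongly given label $k$, and $T_-$ the set of points of cluster $k$ given another label. Both have at most $AN$ elements. At least $\alpha N/2$ points have current label $k$. Hence

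$$\|\hat\theta_k-\theta_k^*\|\le\frac CN\Big\|\sum_{T_+}(x_{i,j}-\theta_k^*)-\sum_{T_-}(x_{i,j}-\theta_k^*)\Big\|\le CA\Gamma+\frac CN\big(\|W_{T_+}\|+\|W_{T_-}\|\big)\le C\Gamma\sqrt A .$$

For small $\epsilon_1$ and large $C_0$, (12) therefore holds with $r=\eta/2$. A point moved from $k$ to $h$ then satisfies at least one of

$$2\langle w,\theta_h^*-\theta_k^*\rangle\ge(1-2\eta)\Gamma_{kh}^2,\qquad2\big\langle w,(\hat\theta_h-\theta_h^*)-(\hat\theta_k-\theta_k^*)\big\rangle\ge\eta\Gamma^2 .$$

By (11), the fraction of points that satisfy the second inequality for some pair is at most $C\chi A+Ce^{-c\Gamma^2/\epsilon_1}$. For small $\epsilon_1$, this is at most $C\chi A+Ce^{-\Gamma^2}$.

Let $Y_0$ be the fraction of points that satisfy the first inequality for some $h$, where $k$ is the point's true label. This variable does not depend on $t$. Dropping the point's own contribution to $\theta_k^*$ gives

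$$\langle w,\theta_h^*-\theta_k^*\rangle\le\langle w,\theta_h-\theta_k\rangle+\langle w,w'\rangle,$$

where $w'$ is independent of $w$ and is $subG(2/(\alpha N))$. Apply a Chernoff bound with parameter $1/4$ on the event $\|w\|^2\le2d+8n$. The first inequality has probability at most

$$e^{-n}+\exp\Big(-\tfrac14(1-2\eta)\Gamma_{kh}^2+\tfrac18\Gamma_{kh}^2+C\chi\Gamma^2\Big)\le e^{-n}+e^{-(1/8-\eta)\Gamma^2}.$$

Since $J\le\Gamma^2/8$ and $\eta\Gamma^2\le\delta J/6$, the bound on $\mathbb EY_0$ follows. ∎

### B.6 Final Statistical Error

**Proof of Theorem 3.4.** Apply Lemma 3.3 on each machine, starting from the first labeling of round $R$. Averaging over machines gives

$$\bar A_R\le\frac1m\sum_i\mathbb I\{\mathcal H_i^c\}+C\kappa\Big(A^{((R-1)L+1)}+\frac1m\sum_iY_i\Big).$$

Define

$$\Xi=\frac1m\sum_i\mathbb I\{\mathcal H_i^c\}+C\kappa\Big(Y_0+e^{-\Gamma^2}+\frac1m\sum_iY_i\Big).$$

On $\mathcal G$, Lemma B.8 gives $\bar A_1\le\Xi+\gamma$. It also gives $\bar A_{R+1}\le\Xi+\gamma\bar A_R$ whenever $\bar A_R\le\epsilon_1$. For large $C_0$, we have $\gamma\le\epsilon_1/2$.

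If $\Xi\le\epsilon_1/4$, induction yields $\bar A_R\le2\Xi+\gamma^R\le\epsilon_1$ for all $R$. Otherwise $\bar A_R\le1\le4\Xi/\epsilon_1$. Taking expectations,

$$\mathbb E\bar A_R\le e^{-n}+C\,\mathbb E\Xi+\gamma^R\le C\kappa e^{-(1-\delta/4)J}+C\kappa e^{-n}+Ce^{-cn/\kappa^2}+\gamma^R .$$

Since $J\ge\delta^2\Gamma^2/8$ and $\Gamma^2\ge C_0\log(2\kappa)$, the first term is at most $e^{-(1-\delta)J}$. If $\kappa^2\le n$, the second term is absorbed by the third. If $\kappa^2>n$, the theorem holds trivially for a large enough $C$. ∎

**Proof of Corollary 3.5.** Since $L\ge2$, Theorem 3.1 applies to the first two iterations of every round. The sum of their errors is at most $2\bar A_R$. In parts (a) and (b), $\kappa$ is bounded.

(a) If $\rho_{kh}\ge1$, then $|\nu_k-\nu_h|\ge\alpha^2n/\kappa$. Apply Theorem 3.1(a).

(b) The hypotheses remain true if $\delta$ is decreased. For each fixed smaller $\delta$, Theorems 3.1(b) and 3.4 eventually apply. Also $e^{-cn/\kappa^2}+\gamma^R=o(e^{-J})$ for $R\ge\Gamma^2$. This proves the first claim.

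For the second claim, only the lower bound needs proof. Use the noise law of Theorem 3.1(b), and take $t=RL-1$. Let $\bar p$ be the average over machines of the probability that $\mathcal D$ fails or $A_i^{(t)}>\zeta$. Theorem 3.4 and Markov's inequality give $\bar p=O(e^{-(1-\delta)J})$.

The variable $n\ell$ is binomial, so $\mathbb E\ell^2\le(\mathbb E\ell)^2+\mathbb E\ell/n$. Also $\mathbb E\ell\ge e^{-(1+\delta)J}$. By the first inequality in (6) and Cauchy–Schwarz,

$$\mathbb EA^{(RL)}\ge\mathbb E\ell-\sqrt{\bar p\,\mathbb E\ell^2}\ge\mathbb E\ell\,\Big(1-\sqrt{\bar p+O(e^{2\delta J}/n)}\Big).$$

Since $J=O(\log n)$, the square root tends to zero for every sufficiently small $\delta$.

(c) Here $\rho=0$. If $d=o(n^{3/2}\Gamma^2)$, then $\kappa^2=o(n)$ and $\kappa\chi\le\kappa^2/m\to0$. Assumption 3.2 eventually holds, and all three terms in Theorem 3.4 tend to zero, uniformly in $R$.

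Otherwise, $n/\kappa^2$ is bounded along a subsequence. Along it, Theorem 3.1(c) keeps $\mathbb EA^{(2)}$ bounded away from zero. ∎
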